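# Four or Infinity: The Attainable Order of Diffusion Samplers with Dynamic Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic compensation, the device behind DC-Solver, overwrites the newest entry in a sampler's buffer by an interpolant of degree $K$, controlled by one scalar ratio per step. Its existing analysis states that the order of the base sampler is not lost. We ask how much order can be gained. For $K\ge2$ there is no limit. For every $p$, there are model-independent ratios in $[-K,1]$ that give the final sample an error $O(\mathrm{NFE}^{-p})$ on any prescribed smooth time grid. This holds for DC-Solver itself, and even for DDIM. For DDIM with $K=1$, the highest attainable order is exactly four. The obstruction is an area identity that the numerical trajectory satisfies exactly, and it persists when the ratios and timesteps are tuned separately for each sample. It also gives an order barrier for classical integrators: Williamson's 2N-storage Runge–Kutta methods have order at most four unless they step backward in time.

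## 1 Introduction

Sampling from a diffusion model amounts to solving an ODE whose right-hand side is a neural network. The cost is the number of function evaluations (NFE). Fast samplers such as DDIM [2], DEIS [3], DPM-Solver++ [4] and UniPC [5] spend one evaluation per step. Their order of convergence is fixed by design, and it is usually raised by storing more past outputs.

DC-Solver, introduced by Zhao et al. [1], adds a small device to such a sampler. At step $i$ it interpolates the last $K+1$ buffer entries, evaluates the interpolant at a time selected by a ratio $\rho_i$, and overwrites the newest entry with the result. The default is $K=2$. The theory in [1] states that the base order is retained, but the experiments suggest that more can happen. On FFHQ at five evaluations, compensation takes first-order DDIM from an FID of 57.92 to 16.56, below the 27.80 of DPM-Solver++.

In this paper we ask: *with the timesteps and the base sampler fixed, what is the highest order that a choice of ratios can give to the final sample?* Counting parameters does not decide this. A long block of steps has many ratios, but time only moves forward and very few vectors are stored. Restrictions of this kind often create order barriers.

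The answer depends sharply on $K$. With $K\ge2$, every order is attainable, with no extra evaluations or memory (Theorem 1). DDIM with $K=1$ cannot exceed order four (Theorem 2), and it attains order four (Theorem 4). The barrier extends to a standard class of Runge–Kutta methods (Corollary 3). All proofs are in the appendix.

## 2 Related Work

**Diffusion samplers with tuned coefficients.** Besides DC-Solver, methods such as S4S [7] and DyWeight [8] learn step-dependent weights for a given model and budget. Wizadwongsa et al. [6] add constant heavy-ball momentum to a sampler and show that the result has order one. Jiao et al. [9] give upper and lower bounds on the orders of standard samplers. To our knowledge, the best order attainable by dynamic compensation has not been studied. The general idea that varying the formula from step to step can raise the order goes back at least to the cyclic methods of Donelson and Hansen [10].

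**Low-storage methods and order barriers.** DDIM with $K=1$ is a 2N-storage method in the sense of Williamson [11], and its ratios are the parameters of Bazavov's $d$-form [13]. Carpenter and Kennedy [12] found such methods of order four with specially placed increasing nodes. Blanes and Escorihuela-Tomàs [15] obtain two-register methods of every order from splitting schemes. Splitting schemes need negative substeps beyond order two [16, 17]. Explicit Runge–Kutta methods with positive weights have order at most four, by a sum-of-squares argument (see [18]). Our barrier also rests on a square, but it allows weights of either sign. The cancellation behind our area identity appears in algebraic form in Bazavov's work on Lie group integrators [14, Lemma 1].

**Order theory and control.** Beauchard, Busnot Laurent and Marbach [19] treat the existence of high-order splitting methods as a controllability problem. We borrow this viewpoint, together with the standard technique of enlarging a control system by limits [20]. The contrast between two and three stored vectors recalls the three-register construction of Ben-Or and Cleve [21].

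## 3 Method

### 3.1 Preliminaries: Sampling with Dynamic Compensation

After a standard change of variables (Appendix A), the diffusion ODE reads $dy/ds=\beta(y,s)$ for $s\in[0,1]$. We write it as $x'=f(x)$, with $x=(s,y)$ and $f=(1,\beta)$, and call $s$ the *clock*. The timesteps $t_0,\dots,t_M$ correspond to $0=s_0<\dots<s_M=1$. Put $h_i=s_{i+1}-s_i$.

Let $\ell_{i,0},\dots,\ell_{i,K}$ be the Lagrange basis for the nodes $\theta_{i,k}=(t_{i-k}-t_{i-1})/(t_i-t_{i-1})$, $0\le k\le K$. A compensated sampler computes buffer entries $q_i$ and evaluation points $x_i$ by

$$q_i=\ell_{i,0}(\rho_i)f(x_i)+\sum_{k=1}^K\ell_{i,k}(\rho_i)\,q_{i-k},\tag{1}$$

$$x_{i+1}=x_i+h_i\Big(a_if(x_i)+\sum_{k=0}^r b_{i,k}\,q_{i-k}\Big),\qquad a_i+\sum_{k=0}^r b_{i,k}=1.\tag{2}$$

As in Algorithm 2 of [1], the entries read in (1) are those written at earlier steps, and $\rho_i=1$ for $i<K$. We set $q_i=f(x_0)$ for $i<0$. The NFE is $M$.

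The weights in (2) belong to the base sampler. For DDIM, (2) is $x_{i+1}=x_i+h_iq_i$. Predictor-corrector samplers, including the UniPC base of DC-Solver, also have the form (2); see Appendix A.

### 3.2 Every Order via Quadratic Compensation

We use three assumptions, stated precisely in Appendix B.1. The grid varies smoothly (Assumption 1), the base weights converge as it is refined (Assumption 2), and the model is smooth (Assumption 3). Below, $x(s)$ is the exact solution and $\Omega$ is a compact set of initial values.

**Theorem 1.** *Let $K\ge2$ and $p\ge2$. Under Assumptions 1 and 2, there are ratios $\rho_i\in[-K,1]$, independent of the model, its dimension and the initial value, such that*
$$\sup_{x_0\in\Omega}\|x_M-x(1)\|=O(M^{-p})$$
*for every model and every $\Omega$ satisfying Assumption 3.*

Thus DDIM with two buffer entries reaches every order. The error of DC-Solver with optimal ratios decays faster than every power of the NFE on a $C^\infty$ model.

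**Using the buffer as memory.** Three ratios have simple effects. The ratio $1$ stores the fresh output, the ratio $0$ repeats the last entry, and the ratio $\theta_{i,K}\approx1-K$ rotates the buffer. During a long run of rotations, $x$ responds to leading order only to the mean of the buffer. A difference of entries can therefore be carried along without affecting the trajectory. Ratios near $1-K$ write to this hidden register and read from it. We show that they can assemble any term of the truncation error there, and then cancel it.

### 3.3 An Order Barrier for Linear Compensation

DDIM with $K=1$ has $q_i=\rho_if(x_i)+(1-\rho_i)q_{i-1}$, and there is no hidden register. We prove the barrier for a larger class. Call $x_0,\dots,x_M$ a *forward momentum polygon* if
$$q_{-1}=0,\qquad q_i\in\operatorname{span}\{f(x_i),q_{i-1}\},\qquad x_{i+1}-x_i\in\mathbb Rq_i,$$
and its clock is nondecreasing from $0$ to $1$. The clock increments are again denoted $h_i$.

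Our test model on $\mathbb R^5$ is
$$z_0'=s,\qquad z_{k+1}'=z_k-sz_k'\quad(k=0,1,2),\qquad z_4'=z_0z_1'-z_1z_0'.\tag{3}$$
Recursive substitution turns the right-hand sides into polynomials in $s$ and $z$.

**Theorem 2.** *For every initial value $x_0$ there is $c(x_0)>0$ such that every forward momentum polygon for (3) satisfies*
$$\|x_M-x(1)\|_\infty\ \ge\ c(x_0)\sum_{i=0}^{M-1}h_i^5\ \ge\ c(x_0)M^{-4}.$$
*One may take $c(0)=1/2160$.*

The bound holds for every $M$. The ratios may be unbounded, and both ratios and timesteps may depend on the model and on $x_0$.

Williamson's 2N-storage methods take a step of length $H$ from $Y_0$ to $Y_m$ by
$$k_j=A_jk_{j-1}+Hf(Y_{j-1}),\qquad Y_j=Y_{j-1}+B_jk_j,\qquad k_0=0.$$
The node $c_j$ is the fraction of the step that has elapsed at $Y_{j-1}$.

**Corollary 3.** *A Williamson method with $0=c_1\le c_2\le\dots\le c_m\le1$ has order at most four, whatever the number of stages.*

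The barrier is attained even when the nodes cannot be chosen.

**Theorem 4.** *For DDIM with $K=1$, under Assumption 1, there are model-independent ratios, bounded uniformly in $M$, such that $\sup_{x_0\in\Omega}\|x_M-x(1)\|=O(M^{-4})$ whenever Assumption 3 holds with $p=4$.*

### 3.4 Discussion

**Relation to the stepwise search.** The search in [1] chooses $\rho_i$ to minimize the error at the next step. Our ratios cooperate over blocks of steps, and high order is proved only at the ends of blocks. We make no claim that the stepwise search finds them. Theorem 1 shows that a limit on the order reached by a search does not come from having only one scalar per step.

**Limitations.** Theorems 1 and 4 are asymptotic existence results in exact arithmetic. The blocks and error constants may be very large, so they do not predict image quality at 5–10 NFE, and we report no experiments. As in [1], a model need not be an exact score. The model (3) is not globally Lipschitz. If it is cut off outside a ball containing the exact trajectory, Theorem 2 still applies to all runs that stay in that ball. We leave open the optimal order for $K=1$ with bases other than DDIM.

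## 4 Conclusions

We have determined how much order dynamic compensation can add. Interpolation of degree two or more gives every order, for predictor-only and predictor-corrector samplers alike. Linear interpolation takes DDIM to order four and no further, because of a barrier shared by all forward 2N-storage methods of Williamson type. Finding short blocks with small error constants is a natural next problem.

## A Detailed Background of the Samplers

Let $\mathsf x_t$ be the noisy sample and $(\alpha_t,\sigma_t)$ the noise schedule. For noise prediction, the variables $y=\mathsf x_t/\alpha_t$ and $s=-\sigma_t/\alpha_t$ give $dy/ds=-\epsilon_\theta$. For data prediction, $y=\mathsf x_t/\sigma_t$ and $s=\alpha_t/\sigma_t$ give $dy/ds=\mathsf x_\theta$. An affine change takes the range of $s$ to $[0,1]$. DDIM is then Euler's method, while DEIS and multistep DPM-Solver++ have the form (2) with $a_i=0$.

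A compensated predictor-corrector sampler reads
$$x_{i+1}=x_i^{\rm c}+h_i\sum_kP_{i,k}q_{i-k},\qquad x_{i+1}^{\rm c}=x_i^{\rm c}+h_i\Big(D_if(x_{i+1})+\sum_kD_{i,k}q_{i-k}\Big),$$
where the weights in each formula sum to one. Eliminating $x_i^{\rm c}$ gives
$$x_{i+1}=x_i+h_{i-1}\Big(D_{i-1}f(x_i)+\sum_k(D_{i-1,k}-P_{i-1,k})q_{i-1-k}\Big)+h_i\sum_kP_{i,k}q_{i-k}.$$
This is (2) with $a_i=D_{i-1}h_{i-1}/h_i$. For UniPC with predictor order $1,2,3$, the weight $a_i$ tends to the Adams–Moulton weight $1/2,\ 5/12,\ 3/8$, respectively.

## B Convergence of the Compensated Samplers

We first control an idealized sampler on one polynomial ODE that encodes all order conditions. We then transfer the control exactly to a finite block of steps, and finally concatenate blocks.

### B.1 Assumptions

The integers $K$ and $r$ are fixed. By adding zero weights we may assume $r\ge K$.

**Assumption 1.** As $M\to\infty$, we have $\max_ih_i=O(1/M)$, $\max_i|h_{i+1}/h_i-1|\to0$, and $\max_{i\ge K}|\theta_{i,k}-(1-k)|\to0$ for each $k$.

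**Assumption 2.** The weights in (2) are bounded by a constant $B$. There are constants $a\ne1$ and $b_k$ such that $a_i\to a$ and $b_{i,k}\to b_k$ as $M\to\infty$, uniformly for $r\le i<M-r$.

**Assumption 3.** The field $f$ is $C^{p+1}$, and the solutions starting in the compact set $\Omega$ exist on $[0,1]$.

The first two assumptions hold for the samplers in Appendix A when $t_i$ and $s_i$ are smooth functions of $i/M\in[0,1]$ with nonvanishing derivatives. Assumption 2 permits lower-order formulas at the start and the end. We write $\kappa=1-a=\sum_kb_k\ne0$.

### B.2 Controllability of an Idealized Sampler

**The tree field.** We use Butcher's notation [22]. Let $\bullet$ be the one-vertex rooted tree, and let $\tau=[\tau_1,\dots,\tau_k]$ be the tree whose root has subtrees $\tau_j$. Its number of vertices is $|\tau|$, and $\tau!=|\tau|\prod_j\tau_j!$. The elementary differentials are $F_\bullet=f$ and $F_\tau=f^{(k)}(F_{\tau_1},\dots,F_{\tau_k})$.

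In this subsection, $f$ is the *tree field*. It has one coordinate for each tree with $|\tau|\le p$:
$$f^\bullet=1,\qquad f^{[\tau_1,\dots,\tau_k]}(x)=x^{\tau_1}\cdots x^{\tau_k}.$$
The clock is $x^\bullet$. The system is triangular, so its flow $\Phi_s$ is complete. Put $x^*=\Phi_1(0)$. Its coordinates are $1/\tau!$.

Give $x^\vartheta$ the weight $|\vartheta|$. The $\vartheta$-coordinate of $F_\tau$ is then homogeneous of weight $|\vartheta|-|\tau|$. Also, by induction, $F_\tau(0)$ is a positive multiple of the unit vector indexed by $\tau$. Hence the matrix $(F_\tau^\vartheta(x))$ is triangular with nonzero diagonal, and

$$\{F_\tau(x):2\le|\tau|\le p\}\ \text{ is a basis of the vectors with zero clock coordinate, for every }x.\tag{4}$$

**Programs.** A state is $(x,V)$ with $V=(v_1,\dots,v_K)$, where $v_k$ stands for $q_{i-k}-f(x_i)$. Let $v=K^{-1}\sum_kv_k$. To change $v$ means to add the same vector to every $v_k$.

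Let $\ell_0,\dots,\ell_K$ be the Lagrange basis for the nodes $1,0,\dots,1-K$. The idealized sampler has two operations. The *impulse* $C(\rho)$ fixes $x$ and acts by
$$C(\rho)V=\Big(\sum_{k=1}^K\ell_k(\rho)v_k,\ v_1,\dots,v_{K-1}\Big).$$
We allow $\rho\in[-K,1]$ if $K\ge2$, and all real $\rho$ if $K=1$. The *drift* $E_T$, $T\ge0$, is the flow of
$$\dot x=f+\kappa v,\qquad \dot v=-f'(x)(f+\kappa v).\tag{5}$$
Equivalently, the buffer entries $f(x)+v_k$ are frozen and $\dot x=af(x)+\kappa\bar q$, where $\bar q$ is their mean. This flow is also complete.

A *program* is a finite composition of drifts of fixed durations and impulses $C(\rho(\xi))$, where each $\rho(\xi)$ is a continuous function of a parameter $\xi$ in a compact set. Its duration is the sum of the drift durations.

A continuous family of maps $G_\xi$ is *attainable in time $T$* if there are programs with durations tending to $T$ that converge to $G_\xi$, uniformly in $\xi$ and on compact sets of states. Two rules follow from uniform continuity and a diagonal argument:

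- Compositions of attainable families are attainable, and their times add.
- A locally uniform limit of families attainable in times $T_n\to T$ is attainable in time $T$.

A map is *free* if it is attainable in time $0$. A family indexed by $\nu\in\mathbb R$ is free if it is attainable in time $0$ on each compact interval. A field $u(x)$ is *available* if the shears $v\mapsto v+\nu u(x)$ form a free family. Such shears commute, so the available fields form a vector space.

**Basic constructions.** The *reset* $R=C(1)^K$ sets $V=0$. The compositions $(RE_{T/n})^nR$ are $n$ steps of a consistent one-step method for $x'=f(x)$. Hence the *exact flow* $(x,V)\mapsto(\Phi_T(x),0)$ is attainable in time $T$.

Suppose that the scalings $v\mapsto\lambda v$, $\lambda>0$, are free. This is immediate for $K=1$, and Lemma 5 proves it for $K\ge2$. Scale $v$ by $1/\varepsilon$, apply $E_\varepsilon$, and scale back. The result is the time-one flow of
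$$\dot x=\varepsilon f+\kappa v,\qquad\dot v=-\varepsilon f'(x)(\varepsilon f+\kappa v).$$
Letting $\varepsilon\to0$ shows that the *kick* $x\mapsto x+\kappa v$, with $V$ fixed, is free. If $u$ is available, then a reset, a shear by $\nu u/\kappa$, a kick and a reset give the free family of *jumps*
$$(x,V)\mapsto(x+\nu u(x),0).\tag{6}$$

**Lemma 5.** *Let $K\ge2$. There is a nonzero $\psi\in\mathbb R^K$, orthogonal to $\mathbf 1=(1,\dots,1)$, with the following property. Decompose $V$ orthogonally as $v_k=v+\psi_kw+v_k^\perp$. Then every one-parameter subgroup of $GL_2(\mathbb R)$, acting on $(v,w)$ and fixing $x$ and $V^\perp$, is free.*

*Proof.* Let $\mathfrak g$ be the set of $K\times K$ matrices $Z$ for which $V\mapsto e^{\nu Z}V$ is free. It is a Lie algebra, because
$$e^{\nu(Z+Z')}=\lim_n\big(e^{\nu Z/n}e^{\nu Z'/n}\big)^n,\qquad e^{\nu[Z,Z']}=\lim_n\big(e^{\nu Z/n}e^{Z'/n}e^{-\nu Z/n}e^{-Z'/n}\big)^{n^2}.$$

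The impulse $\Pi=C(1-K)$ is the cyclic shift $\mathbf e_j\mapsto\mathbf e_{j+1}$, so $\Pi^{-1}=\Pi^{K-1}$ is also free. Define $c\in\mathbb R^K$ by $c_k=\ell_k'(1-K)$. For $0\le k<K$, the point $1-K$ is a simple zero of $\ell_k$, while $c_K=-\sum_{j=1}^K1/j<0$. Thus every $c_k$ is nonzero, and
$$\sum_{k=1}^Kc_k=-\ell_0'(1-K)\ne0.$$
Moreover $c_{K-1}>0$, since $\ell_{K-1}$ is positive on $(1-K,2-K]$. So $c$ is not a constant vector.

Put $\phi_j=\Pi^jc$ and $Z_j=\mathbf e_j\phi_j^{\mathsf T}$. We have
$$C(1-K+\eta)\Pi^{-1}=I+\eta Z_1+O(\eta^2).$$
Taking $\eta=\nu/n$ and $n$-th powers gives $Z_1\in\mathfrak g$. Conjugation by $\Pi$ gives $Z_j\in\mathfrak g$ for all $j$.

For $i\ne j$, the numbers $\gamma=\phi_i^{\mathsf T}\mathbf e_j$ and $\gamma'=\phi_j^{\mathsf T}\mathbf e_i$ are nonzero, and $\phi_i^{\mathsf T}\mathbf e_i=c_K$. Direct multiplication gives
$$[Z_i,Z_j]=\gamma\,\mathbf e_i\phi_j^{\mathsf T}-\gamma'\mathbf e_j\phi_i^{\mathsf T},\qquad [Z_i,[Z_i,Z_j]]=c_K\big(\gamma\,\mathbf e_i\phi_j^{\mathsf T}+\gamma'\mathbf e_j\phi_i^{\mathsf T}\big)-2\gamma\gamma'Z_i.$$
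Therefore $\mathbf e_i\phi_j^{\mathsf T}\in\mathfrak g$ for all $i,j$.

The sum of the $\phi_j$ is a nonzero multiple of $\mathbf 1$. The vector $\psi=\phi_1-\phi_2$ is nonzero and orthogonal to $\mathbf 1$. So $\mathfrak g$ contains $\mathbf 1\mathbf 1^{\mathsf T}$, $\mathbf 1\psi^{\mathsf T}$, $\psi\mathbf 1^{\mathsf T}$ and $\psi\psi^{\mathsf T}$, which span the required copy of $\mathfrak{gl}_2$. ∎

The drift neither reads nor changes $w$. This is the hidden register of Section 3.2.

**Lemma 6.** *If $K\ge2$, every $F_\tau$ with $|\tau|\ge2$ is available.*

*Proof.* Let $\mathcal G$ be the vector space of polynomial maps $g(x,v)$ for which the family $S_{\nu g}:w\mapsto w+\nu g(x,v)$ is free. Let $\mathcal U$ consist of its members that do not depend on $v$. By Lemma 5, $v\in\mathcal G$. We need three closure properties.

(i) *$\mathcal G$ contains the $v$-homogeneous parts of its members.* Conjugating $S_{\nu g}$ by a scaling of $v$ shows that $g(x,\lambda v)\in\mathcal G$ for all $\lambda>0$. Interpolation in $\lambda$ isolates each part.

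(ii) *$\mathcal G$ is closed under the derivative $\mathcal L$ along (5).* The map $S_{\nu g/\varepsilon}E_\varepsilon S_{-\nu g/\varepsilon}$ is attainable in time $\varepsilon$. It moves $(x,v)$ by $E_\varepsilon$ and adds $\nu(g\circ E_\varepsilon-g)/\varepsilon$ to $w$. Its limit as $\varepsilon\to0$ is $S_{\nu\mathcal Lg}$.

(iii) *Every $u\in\mathcal U$ is available, and $g(x,u(x))\in\mathcal U$ for all $g\in\mathcal G$.* A quarter turn in $(v,w)$ conjugates the shears of $w$ by $u$ to the shears of $v$ by $u$. Conjugating $S_{\nu g}$ by such a shear gives $g(x,v+u(x))\in\mathcal G$. Now take the part of degree zero in $v$.

For $u\in\mathcal U$ we have
$$\mathcal Lv=-f'f-\kappa f'v,\qquad \mathcal Lu=u'f+\kappa u'v.$$
Since $\kappa\ne0$, properties (i) and (ii) give $f'f,\ u'f\in\mathcal U$ and $f'v,\ u'v\in\mathcal G$. By (iii), $f'\tilde u$ and $u'\tilde u$ lie in $\mathcal U$ for all $\tilde u\in\mathcal U$. Hence
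$$g'\tilde g\in\mathcal U\qquad\text{for all }g,\tilde g\in\mathbb Rf+\mathcal U.$$

It remains to use the usual grafting argument [23]. Let $\tau=[\tau_1,\dots,\tau_k]$ and $\tau^-=[\tau_2,\dots,\tau_k]$, with $\tau^-=\bullet$ if $k=1$. By the product rule, $F_{\tau^-}'F_{\tau_1}-F_\tau$ is a sum of elementary differentials of trees with $|\tau|$ vertices and root degree $k-1$. The sum is empty if $k=1$. Induction on $|\tau|$, and then on $k$, gives $F_\tau\in\mathcal U$. ∎

From now on we treat two cases together.

- **Case I:** $K\ge2$ and $p\ge2$. Let $\pi(x,V)$ be the non-clock coordinates of $x$ and of $v_1$.
- **Case II:** DDIM with $K=1$ and $p=4$. Let $\pi(x,V)$ be the non-clock coordinates of $x$.

**Lemma 7.** *In both cases there is a family $G_\xi$, indexed by a closed ball about $0$ and attainable in time $1$, such that $\Gamma(\xi)=\pi G_\xi(0,0)$ is smooth, $\Gamma(0)=\pi(x^*,0)$, and $\Gamma'(0)$ is invertible.*

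*Proof. Case I.* Put $u_\zeta=\sum_{2\le|\tau|\le p}\zeta_\tau F_\tau$ and $\xi=(\zeta,\tilde\zeta)$. Apply the exact flow for time $1$, jump by $u_\zeta$, and shear $v$ by $u_{\tilde\zeta}$. This family is attainable by Lemma 6 and the construction of (6). It ends at
$$x=x^*+u_\zeta(x^*),\qquad v_1=u_{\tilde\zeta}(x).$$
Its derivative at $\xi=0$ is invertible by (4).

*Case II.* Here $\kappa=1$, and the impulses are all real scalings of $v$. Put $u=f'f$ and $A_\pm g=g'f\pm f'g$. Scaling $v$ by $\lambda\ne0$, drifting, and scaling back gives the flow of
$$\dot x=f+\lambda v,\qquad\dot v=-f'v-u/\lambda.\tag{7}$$

First, $u$ is available. Follow (7) for time $\varepsilon$ with $\lambda=-\varepsilon/\nu$. As $\varepsilon\to0$, this tends to $v\mapsto v+\nu u(x)$, uniformly on compact sets of $\nu$ that avoid $0$. For an arbitrary compact interval, write $\nu=(\nu-\nu_0)+\nu_0$ with a nonzero $\nu_0$ outside it.

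Second, $A_+g$ is available whenever $g$ is. By the Lie–Trotter formula, rapid alternation of $\lambda=1$ and $\lambda=-1$ attains, in time $T$, the flow $E_T^0$ of $\dot x=f$, $\dot v=-f'v$. Shear by $-\nu g/\varepsilon$, apply $E^0_\varepsilon$, and shear by $\nu g/\varepsilon$. This moves $x$ by $O(\varepsilon)$ and takes $v$ to $v+\nu A_+g+O(\varepsilon)$.

Third, the jumps along $u'u$ are free. Reset, shear by $\varepsilon u$, kick, and shear by $-\varepsilon u$. Now $x$ has moved by $O(\varepsilon)$, and $v=-\varepsilon^2u'u+O(\varepsilon^3)$. Scale $v$ by $-\nu/\varepsilon^2$, kick, reset, and let $\varepsilon\to0$.

We thus have free jumps along each $g\in\{u,\ A_+u,\ A_+^2u,\ u'u\}$. Insert a jump by $\nu g$ at time $s$ into the exact flow from $0$. The derivative of the endpoint at $\nu=0$ is
$$w_g(s)=\Phi_{1-s}'(\Phi_s(0))\,g(\Phi_s(0)).$$
The variational equation gives $w_g'=w_{A_-g}$. So the span of the vectors $w_g(s)$, $0\le s\le1$, contains every $(A_-^kg)(x^*)$.

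For trees of sizes two and three, we obtain
$$u=f'f,\qquad A_-u=f''(f,f),\qquad A_+u=f''(f,f)+2f'f'f.$$
For size four, the coefficients are as follows.

| | $f'''(f,f,f)$ | $f''(f,f'f)$ | $f'f''(f,f)$ | $f'f'f'f$ |
|---|---|---|---|---|
| $A_-^2u$ | 1 | 2 | −1 | 0 |
| $A_-A_+u$ | 1 | 4 | 1 | 0 |
| $A_+^2u$ | 1 | 4 | 3 | 4 |
| $u'u$ | 0 | 1 | 0 | 1 |

The determinant is $12$. By (4), the vectors $w_g(s)$ span all seven non-clock directions. Choose seven independent ones and insert the corresponding jumps, with sizes $\xi_1,\dots,\xi_7$, into the exact flow. ∎

### B.3 Local Convergence

Consider a block of $m$ consecutive steps of (1)–(2), indexed from $0$ and rescaled to total length $1$. Call it *$\delta$-regular* if:

- $h_i\le\delta$ and $|h_{i+1}/h_i-1|\le\delta$ throughout;
- all weights are bounded by $B$;
- for $r\le i<m-r$, the numbers $a_i$, $b_{i,k}$, $\theta_{i,k}$ are within $\delta$ of $a$, $b_k$, $1-k$.

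**Lemma 8.** *In both cases there are $\delta>0$ and $\bar\rho$ such that every $\delta$-regular block admits ratios with the following properties. The first $r$ equal $1$, the last $r$ equal $0$, and all are bounded by $\bar\rho$. On the tree field, starting from $x_0=0$ with all buffer entries equal to $f(0)$, the block ends at $x_m=x^*$. In Case I, the ratios lie in $[-K,1]$ and $q_{m-1}=f(x^*)$.*

*Proof.* Take $\Gamma$ from Lemma 7 and put $J=\Gamma'(0)$. Choose $\eta>0$ such that
$$|J^{-1}(\Gamma(\xi)-\Gamma(0))-\xi|\le\eta/2\qquad\text{for }|\xi|\le\eta.$$
Suppose $\tilde\Gamma$ is continuous and $|J^{-1}(\tilde\Gamma-\Gamma)|\le\eta/2$ on this ball. Then $\xi\mapsto\xi-J^{-1}(\tilde\Gamma(\xi)-\Gamma(0))$ maps the ball into itself. By Brouwer's theorem, $\tilde\Gamma$ takes the value $\Gamma(0)$. It suffices to realize such a $\tilde\Gamma$ by the block.

There are programs converging to $G_\xi$ with durations $T_n\to1$. Multiplying all drift durations by $\lambda$ changes the output from $(0,0)$ by the dilation
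$$x^\tau\mapsto\lambda^{|\tau|}x^\tau,\qquad v_k^\tau\mapsto\lambda^{|\tau|-1}v_k^\tau.$$
Taking $\lambda=1/T_n$ with $n$ large, we obtain a program of duration exactly $1$ whose projected output $\Gamma_1$ satisfies $|J^{-1}(\Gamma_1-\Gamma)|\le\eta/4$. Fix this program. All constants below may depend on it, but not on $\xi$ or the block.

Assign ratios to the block as follows.

1. Begin with $r$ steps of ratio $1$.
2. Replace each impulse $C(\rho(\xi))$ by one step of ratio $\rho(\xi)$.
3. Replace each drift by a run of steps of ratio $\theta_{i,K}$, their number being a multiple of $K$.
4. End with between $r$ and $r+K-1$ steps of ratio $0$, as dictated by $m$ modulo $K$.

Only boundedly many steps lie outside the runs. For small $\delta$, we can therefore choose the runs, independently of $\xi$, so that each has length within $O(\delta)$ of its drift duration.

The initial steps change the state by $O(\delta)$. An impulse step acts as $C(\rho(\xi))$ up to $O(\delta)$. During a run we have $q_i=q_{i-K}$ exactly, so the last $K$ entries at its end are the same as at its start. Let $\bar q$ be their mean. After the first $r$ steps of the run, any $K$ consecutive steps of total length $h$ move $x$ by
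$$h\big(af(x)+\kappa\bar q\big)+O(\delta h),$$
because each weight $b_k$ meets each of the $K$ entries once. This is a perturbed Euler step for the drift. By the discrete Gronwall inequality on a compact neighborhood of the program's trajectories, the run reproduces the drift up to $O(\delta)$. The final steps repeat the newest entry, so they change $x$ and $v_1$ by $O(\delta)$.

Let $\tilde\Gamma(\xi)$ be $\pi$ of the final state. It is continuous in $\xi$ and equals $\Gamma_1(\xi)+O(\delta)$. For small $\delta$, it therefore takes the value $\pi(x^*,0)$. The clock coordinates are automatically exact, since the weights in (1) and (2) sum to one. The bounds on the ratios follow from the construction. ∎

**Lemma 9.** *Use the ratios of Lemma 8 on a block of length $H\le1$, for any field $f$ that is bounded together with its derivatives up to order $p+1$. Start at $X$ with all buffer entries equal to $f(X)$, and let $\Phi$ be the flow of $f$. Then, uniformly in $X$ and over $\delta$-regular blocks with a bounded number of steps,*
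$$x_m=\Phi_H(X)+O(H^{p+1}).$$
*In Case I, also $q_{m-1}=f(\Phi_H(X))+O(H^p)$.*

*Proof.* Unrolling (1)–(2) gives an explicit Runge–Kutta method with uniformly bounded coefficients that do not depend on $f$:
$$x_i=X+H\sum_{j<i}A_{ij}f(x_j),\qquad q_{m-1}=\sum_{j<m}\hat b_jf(x_j).$$
We use Butcher's expansion [22, Ch. 3]. Define $\varphi_j(\bullet)=1$ and $\varphi_j([\tau_1,\dots,\tau_k])=\prod_l\sum_nA_{jn}\varphi_n(\tau_l)$. For any weights $\omega_j$,
$$H\sum_j\omega_jf(x_j)=\sum_{|\tau|\le p}\frac{H^{|\tau|}}{\operatorname{sym}(\tau)}\Big(\sum_j\omega_j\varphi_j(\tau)\Big)F_\tau(X)+O(H^{p+1}),$$
where $\operatorname{sym}(\tau)$ is the number of automorphisms of $\tau$. The same expansion holds for $\Phi_H(X)-X$ with $1/\tau!$ in place of the inner sum. It follows that it holds for $Hf(\Phi_H(X))=H\,\partial_H\Phi_H(X)$ with $|\tau|/\tau!$.

On the tree field with $X=0$ and $H=1$, induction gives $f^\tau(x_j)=\varphi_j(\tau)$. Lemma 8 thus says that, for $|\tau|\le p$,
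$$\sum_jA_{mj}\varphi_j(\tau)=\frac1{\tau!},\qquad\text{and in Case I}\qquad\sum_j\hat b_j\varphi_j(\tau)=\frac{|\tau|}{\tau!}.$$
Comparing the expansions proves both claims. ∎

### B.4 Global Convergence

*Proof of Theorems 1 and 4.* Fix an integer $m_0\ge2/\delta$. For large $M$, divide the steps into consecutive blocks of between $m_0$ and $2m_0$ steps. By Assumption 1, the step sizes within a block eventually differ by a factor of at most two. With Assumption 2, every block is then $\delta$-regular. Give each block the ratios of Lemma 8. They do not depend on the model. For the finitely many remaining $M$, take all ratios equal to $1$.

Multiply $\beta$ by a compactly supported smooth cutoff that equals one near all exact trajectories from $\Omega$. The estimates below put every iterate within $O(1/M)$ of its exact trajectory. So for large $M$ the cutoff has no effect.

Let $X_n$ be the point at the start of block $n$, and let $e_n$ be its distance from the exact solution. The previous block ends with $r$ ratios equal to $0$, so the incoming buffer entries share one value $Q_n$. Put $d_n=\|Q_n-f(X_n)\|$. Then $e_0=d_0=0$.

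The first $r\ge K$ ratios of a block equal $1$, so (1) gives no weight to the incoming entries. They enter only through (2), multiplied by a step size. Let $H=O(1/M)$ be the largest block length. Replacing $Q_n$ by $f(X_n)$ therefore changes every point and every new buffer entry of the block by $O(Hd_n)$. In Case I, Lemma 9 gives
$$d_{n+1}\le CHd_n+CH^p,\qquad e_{n+1}\le(1+CH)e_n+CHd_n+CH^{p+1}.$$
The first inequality yields $d_n=O(H^p)$. There are at most $M$ blocks, so the second yields $e_n=O(M^{-p})$.

In Case II, DDIM does not use the incoming entry at all. The second inequality holds without the term $CHd_n$, and gives $e_n=O(M^{-4})$. ∎

If a predictor-corrector sampler applies one last corrector, its output changes by $O(H)$ times the final $d_n$. Theorem 1 therefore also holds for $x_M^{\rm c}$.

## C Proof of the Order Barrier

*Proof of Theorem 2.* Join the points $x_i$ by straight segments. All integrals below are line integrals along this polygon, so edges with $h_i=0$ are allowed.

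**The area identities are exact.** Consider the one-forms
$$dz_{k+1}-(z_k\,ds-s\,dz_k)\quad(k=0,1,2),\qquad dz_4-(z_0\,dz_1-z_1\,dz_0).$$
Each such form $\omega$ satisfies $\omega_x(f(x))=0$, by (3). It also satisfies
$$\omega_{x+\lambda q}(q)=\omega_x(q)\qquad\text{for all }x,q,\lambda,$$
because its bilinear part is antisymmetric.

Suppose $\omega_{x_i}(q_{i-1})=0$, which is true for $i=0$. Since $q_i$ is a linear combination of $q_{i-1}$ and $f(x_i)$, we get $\omega_{x_i}(q_i)=0$. Hence $\omega$ annihilates $q_i$ along the whole edge, including at $x_{i+1}$. By induction, along the entire polygon,
$$dz_{k+1}=z_k\,ds-s\,dz_k\quad(k=0,1,2),\qquad dz_4=z_0\,dz_1-z_1\,dz_0.\tag{8}$$
The exact solution $z^*(s)$ satisfies the same identities.

**The endpoint controls the moments.** Put $e_k=z_k-z_k^*(s)$ along the polygon. It starts at $0$. Let $\bar e_k$ be its final value, and put
$$\mathcal E=\max_k|\bar e_k|=\|x_M-x(1)\|_\infty,\qquad m_j(e_k)=\int s^je_k\,ds.$$
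By (8), $d(e_{k+1}+se_k)=2e_k\,ds$ for $k\le2$. Multiplying by $s^j$ and integrating by parts gives
$$(j+2)\,m_j(e_k)=\bar e_{k+1}+\bar e_k-j\,m_{j-1}(e_{k+1}),$$
where the last term is absent for $j=0$. Induction on $j$ yields
$$|m_j(e_k)|\le\mathcal E\qquad\text{whenever }j+k\le2.\tag{9}$$

**The endpoint controls a square.** Let $W=z_4+z_0z_1+sz_0^2$. By (8),
$$dW=2z_0\,dz_1+z_0^2\,ds+2sz_0\,dz_0=3z_0^2\,ds,$$
both on the polygon and on the exact solution. We have $z_0^*=\zeta+s^2/2$, where $\zeta$ is the initial value of $z_0$. Subtracting the two integrals gives
$$\int e_0^2\,ds=\frac{W(x_M)-W(x(1))}{3}-2\zeta\,m_0(e_0)-m_2(e_0).\tag{10}$$

Assume $\mathcal E\le1$. Since $W$ is a polynomial, (9) and (10) give $\int e_0^2\,ds\le C(x_0)\mathcal E$ for some constant $C(x_0)\ge1$.

For $x_0=0$ we have $z_0^*(1)=1/2$ and $z_1^*(1)=-1/6$. Hence
$$W(x_M)-W(x(1))=\bar e_4+\tfrac56\bar e_0+\tfrac12\bar e_1+\bar e_0\bar e_1+\bar e_0^2\le\tfrac{13}3\mathcal E.$$
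As $13/9+1<3$, we may take $C(0)=3$.

**A polygon is not a parabola.** On an edge with $h_i>0$, the coordinate $z_0$ is an affine function of $s$. The squared $L^2$ distance from $s^2/2$ to the affine functions, on an interval of length $h$, is
$$\frac14\int_0^h\Big(s^2-hs+\frac{h^2}6\Big)^2ds=\frac{h^5}{720}.$$
No edge runs backward in time, so the contributions of the edges add up to
$$\int e_0^2\,ds\ge\frac1{720}\sum_ih_i^5.$$
This proves the first inequality of the theorem with $c(x_0)=1/(720\,C(x_0))$. It holds trivially if $\mathcal E>1$. The second follows from $\sum_ih_i=1$ and convexity. ∎

*Proof of Corollary 3.* Suppose the method has order at least five, and apply one step to (3) from the origin. The system is homogeneous when $s,z_0,z_1,z_2,z_3,z_4$ have weights $1,2,3,4,5,5$. So the error in a coordinate of weight $n$, after a step of length $H$, equals $H^n$ times the error for $H=1$. This error is $O(H^6)$ and $n\le5$, so it vanishes. But for $H=1$ the stages $Y_0,\dots,Y_m$ form a forward momentum polygon, whose error is positive by Theorem 2. This is a contradiction. ∎
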